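# How Well Does Gittins Index Scheduling Extend to Many Sources and Channels?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study feature scheduling for real-time inference, where the inference error of each source is a bounded, possibly non-monotonic function of its Age of Information (AoI). Shisher and Sun solved this problem for one source and i.i.d. transmission times by a threshold rule on a Gittins index. We extend their theorem to any number of sources sharing $N$ reliable, non-preemptive channels. Delays have finite means, are independent across sources, and may be driven by any stationary ergodic Markov state that acknowledgments reveal. For one source, we determine the optimal error exactly. For many sources, we run the single-source rules with a random back-off and pause them while the channels are full. Measure the error reduction from the sum of the sources' largest errors. Up to an arbitrarily small slack, this policy retains a fraction $1-\kappa_N$ of the reduction allowed by the Lagrangian relaxation, and hence of the optimal reduction. Here $\kappa_N\le\sqrt{2/(\pi N)}$ is Erlang's loss probability for $N$ servers at load $N$. No attractor or mixing-rate condition is needed. We also prove that, for every $N$, no causal policy can guarantee a better constant relative to the relaxation. For $m$ identical sources, we find the best such constant for every pair $(m,N)$.

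**Index Terms.** Age of Information, remote inference, scheduling, Gittins index, Erlang loss formula.

## I. Introduction

Vehicles, robots and industrial controllers increasingly rely on predictors whose inputs arrive over a network. The staleness of such an input is measured by the *Age of Information* (AoI) [2], the time elapsed since the feature in use was generated. Shisher and Sun [1] showed that the inference error is a function of the AoI, and that this function need not be monotonic. They therefore allowed the transmitter to choose among several buffered features.

Their main scheduling result [1, Theorem 5] concerns one source, one channel and i.i.d. transmission times. It prescribes a fixed buffer position and a transmission whenever the channel is free and a Gittins index reaches the optimal average error. For several sources, they proposed a Whittle index policy without a performance bound. A later version is asymptotically optimal when the numbers of sources and channels grow proportionally, under a global attractor condition [3, Theorem 11]. This leaves open what the Gittins index rule can guarantee in a system of a given size.

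This paper makes the following contributions. Throughout, error functions are bounded, and delays have finite means and are independent across sources.

- We solve the single-source problem with a channel price and with two-way delays driven by any observed stationary ergodic Markov state (Theorem 1). A Gittins index threshold rule is optimal whenever transmitting is strictly better than waiting indefinitely. Otherwise, long constant waits approach the optimum.

- We turn these rules into a policy for $m$ arbitrary sources and $N$ channels (Theorem 2). Up to an arbitrarily small slack, it loses at most a fraction $\kappa_N$ of the error reduction allowed by the Lagrangian relaxation. For identical sources, the fraction is at most an explicit number $\kappa_{m,N}$. For $m\le N$, nothing is lost.

- We prove that both constants are best possible relative to the relaxation, over all causal policies (Theorem 3). This holds even for i.i.d. transmission times and monotonic error functions.

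- On one channel, the guarantee is one half of the optimal error reduction. The Whittle index policy of [1] has no positive guarantee of this kind (Section IV-E).

### A. Related Works

Threshold rules for non-decreasing AoI functions appear in [4]. The rule of [1] was extended to feature-length selection in [5] and to two-way delays modulated by a finite-state Markov chain in [6]. Our single-source rule has the form found in [1], [6]. We keep the feature length fixed and use a direct ergodic argument that allows general state spaces.

For general restless bandits, $O(1/\sqrt m)$ gaps per arm are known without an attractor condition [8], also for heterogeneous arms [9]. Those results use unichain or mixing assumptions and allow an arm to be made passive in any slot. Here, a transmission cannot be interrupted.

With unit delays, our problem is close to recharging bandits, for which [10] obtains the factor $1-N^Ne^{-N}/N!$ relative to a relaxation. That factor is larger than $1-\kappa_N$. Theorem 3 shows that it does not extend to random transmission times.

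We borrow two ideas. The first is to freeze timers while the medium is busy, which gives insensitive product-form laws in random-access networks [11], [12]; tuning such a law by convex optimization appears in [13]. The second is the maximum-entropy bound of Aminian, Niazadeh and Nuti [14, Section 5.3], which we restate as Lemma 3. They obtain the factor $1-\kappa_N$ for contention resolution and show that it is optimal among stationary schemes. Erlang-type guarantees for reusable resources go back to [15].

In [14], [15], requests arrive exogenously and are lost if rejected. Our scheduler may transmit whenever a channel is free, and its cost depends on the entire AoI trajectory. The new steps are the reduction of this problem to a product-form law and the converse over all causal schedulers.

## II. System Model and Scheduling Problem

### A. System Model

There are $m$ sources and $N$ channels. Source $l$ has a bounded error function $p_l:\{0,1,\ldots\}\to\mathbb R$, which includes any weight, and stores its $B_l$ newest features. We omit the index $l$ when discussing one source.

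The $i$-th feature, $i\ge1$, is submitted in slot $S_i\ge0$ from buffer position $b_i\in\{0,\ldots,B-1\}$. It is delivered at $D_i=S_i+T_i$, and its acknowledgment (ACK) returns at $S_i+H_i$, where $1\le T_i\le H_i$ are integers. The source then waits $z_i\ge0$ slots, possibly forever, so $S_{i+1}=S_i+H_i+z_i$. The predictor uses the last delivered feature:

$$\Delta(t)=t-S_i+b_i,\qquad D_i\le t<D_{i+1}.\tag{1}$$

Before $D_1$, the AoI is $\Delta(0)+t$, where $\Delta(0)$ is a constant.

The pair $(T_i,H_i)$ is a function of a *delay state* $\xi_i$. We assume that $(\xi_i)_{i\ge0}$ is a stationary ergodic Markov chain on a standard Borel space, and that $\mu=\mathbb E[H_1]<\infty$. The scheduler knows $\xi_0$ initially and learns $\xi_i$ from the $i$-th ACK. These chains are independent across sources and unaffected by scheduling.

The model of [1] is the case of i.i.d. $\xi_i=T_i=H_i$. Any stationary ergodic delay sequence with finite mean and known past is also covered, by taking $\xi_i$ to be its history.

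### B. Scheduling Problem

A source holds a channel from submission until the ACK returns. Let $c_l(t)=1$ if $S_{l,i}\le t<S_{l,i}+H_{l,i}$ for some $i$, and $c_l(t)=0$ otherwise. We require

$$\sum_{l=1}^m c_l(t)\le N\quad\text{for all }t.\tag{2}$$

Policies are causal, may be randomized, and do not observe feature values. The average error of a policy $\psi$ is

$$J(\psi)=\limsup_{n\to\infty}\frac1n\,\mathbb E\Big[\sum_{t=0}^{n-1}\sum_{l=1}^m p_l(\Delta_l(t))\Big].\tag{3}$$

Let $J_{\rm opt}$ be its infimum subject to (2).

Put $\bar p_l=\sup_\delta p_l(\delta)$ and $J_{\max}=\sum_l\bar p_l$. The *error reduction* is $G(\psi)=J_{\max}-J(\psi)$, and $G_{\rm opt}=J_{\max}-J_{\rm opt}$. If each $p_l$ is an $L$-conditional entropy as in [1] and very old features become uninformative, then $G$ is the total time-average $L$-mutual information available to the predictors.

## III. Single-source Scheduling under Delays with Memory

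Let $R_\beta(k)=\sum_{\delta=0}^{k-1}(p(\delta)-\beta)$. By (1), the sum of $p(\Delta(t))-\beta$ over $D_i\le t<D_{i+1}$ is

$$C_i(\beta)=R_\beta(b_i+H_i+z_i+T_{i+1})-R_\beta(b_i+T_i).\tag{4}$$

A *stationary rule* sets $b_i=b(\xi_{i-1},u_i)$ and $z_i=z(\xi_{i-1},\xi_i,u_i)$, where the $u_i$ are private i.i.d. random variables and $\mathbb E[z_1]<\infty$. Its mean cycle length, error and load are

$$L=\mu+\mathbb E[z_1],\qquad e=\frac{\mathbb E[C_1(0)]}{L},\qquad \rho=\frac{\mu}{L}.\tag{5}$$

On a dedicated channel, the ergodic theorem shows that $e$ and $\rho$ are the long-run averages of $p(\Delta(t))$ and $c(t)$. Note also that $\mathbb E[C_1(\beta)]=L(e-\beta)$.

The Gittins index at AoI $\delta$ and delay state $\xi$ is

$$\gamma(\delta,\xi)=\inf_{\tau\in\{1,2,\ldots\}}\frac1\tau\sum_{k=0}^{\tau-1}\mathbb E[p(\delta+k+T_1)\mid\xi_0=\xi].\tag{6}$$

Let $p^\infty=\liminf_{k\to\infty}R_0(k)/k$, the best average error approached by very long waits. For $\beta<p^\infty$, define

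$$z_\beta(\delta,\xi)=\min\{z\ge0:\gamma(\delta+z,\xi)\ge\beta\}.\tag{7}$$

Let $Q_\beta(b,\xi)$ be the value of $\mathbb E[C_1(\beta)\mid\xi_0=\xi]$ when $b_1=b$ and $z_1=z_\beta(b+H_1,\xi_1)$. The *threshold rule* $\sigma_\beta$ is

$$b_i=\arg\min_b Q_\beta(b,\xi_{i-1}),\qquad z_i=z_\beta(b_i+H_i,\xi_i),\tag{8}$$

with ties broken toward the smallest $b$. Finally, for a channel price $\lambda\ge0$, set

$$F(\beta)=\mathbb E\big[\min_bQ_\beta(b,\xi_0)\big],\qquad \beta(\lambda)=\sup\{\beta<p^\infty:F(\beta)+\lambda\mu\ge0\}.\tag{9}$$

**Theorem 1.** *In the model of Section II, (7)–(9) are well defined, and the following hold for every source and every $\lambda\ge0$.*

*(a) Under every causal policy, regardless of the other sources,*

$$\liminf_{n\to\infty}\frac1n\,\mathbb E\Big[\sum_{t=0}^{n-1}\big(p(\Delta(t))+\lambda c(t)\big)\Big]\ge\beta(\lambda).\tag{10}$$

*(b) If $\beta(\lambda)<p^\infty$, then $\beta(\lambda)$ is the unique root of $F(\beta)+\lambda\mu=0$. The rule $\sigma_{\beta(\lambda)}$ has $e+\lambda\rho=\beta(\lambda)$ and is therefore optimal on a dedicated channel with price $\lambda$.*

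*(c) If $\beta(\lambda)=p^\infty$, then rules with a constant waiting time bring $e+\lambda\rho$ arbitrarily close to $\beta(\lambda)$.*

*Proof.* See Appendix A. ∎

In case (b), the next feature is sent in the first slot $t\ge S_i+H_i$ with $\gamma(\Delta(t),\xi_i)\ge\beta(\lambda)$. For i.i.d. $T_i=H_i$ and $\lambda=0$, this is the policy of [1, Theorem 5].

Case (c) must be treated separately even in that setting. For $p(\delta)=1/(1+\delta)$ and $T_i=H_i=B=1$, both the index and the optimal error are zero. The threshold test would then transmit in every slot and incur error $1/2$.

## IV. Multiple-source Scheduling

### A. Lagrangian Relaxation

Following Whittle [7], we price the constraint (2). Summing (10) over the sources gives

$$J_{\rm opt}\ge J_{\rm rel}:=\sup_{\lambda\ge0}\Big[\sum_{l=1}^m\beta_l(\lambda)-\lambda N\Big].\tag{11}$$

Thus $G_{\rm opt}\le G_{\rm rel}:=J_{\max}-J_{\rm rel}$. We call sources *identical* if they have the same error function, buffer size and delay model.

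**Lemma 1.** *For every $\epsilon>0$, there are stationary rules with $\sum_l\rho_l\le N$ and $\sum_le_l\le J_{\rm rel}+\epsilon$. Each randomizes between at most two rules from Theorem 1, and identical sources receive identical rules.*

*Proof.* See Appendix B. ∎

### B. Scheduling with Pauses

The rules in Lemma 1 satisfy (2) only on average. To enforce it in every slot, we give each source a sequence of *steps* that runs on its own clock.

Cycle $i$ consists of $H_i$ busy steps, then $z_i$ waiting steps, then $y_i$ back-off steps. The values $b_i,z_i$ come from the source's stationary rule. The $y_i$ are i.i.d., independent of everything else, with $\Pr(y_i=k)=(1-\theta)\theta^k$ for $k\ge0$. An initial back-off $y_0$ precedes cycle 1. Given a parameter $x_l\in(0,\rho_l)$, we choose $\theta_l\in(0,1)$ by

$$L_l+\frac{\theta_l}{1-\theta_l}=\frac{\mu_l}{x_l}.\tag{12}$$

A source is *marked* if its most recently executed step was busy. Initially, no source is marked.

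> **Algorithm 1: Single-source rules with pauses**
>
> In every slot, visit $l=1,\ldots,m$ in order.
> 1. If $N$ sources other than $l$ are currently marked, pause source $l$.
> 2. Otherwise, source $l$ executes its next step. If this is the first busy step of cycle $i$, it submits the feature now at buffer position $b_{l,i}$.

At most $N$ sources are ever marked, so a marked source is never paused. Its busy steps therefore occupy consecutive slots, and its ACK arrives in time to determine the following step. Hence Algorithm 1 is causal, never interrupts a transmission, and satisfies (2).

Let $\mathcal S$ be a random set obtained by including each source $l$ independently with probability $x_l$ and then conditioning on $|\mathcal S|\le N$.

**Lemma 2.** *For any stationary rules and any $x_l\in(0,\rho_l)$, Algorithm 1 satisfies, almost surely and for every $l$,*

$$\liminf_{n\to\infty}\frac1n\sum_{t=0}^{n-1}\big(\bar p_l-p_l(\Delta_l(t))\big)\ge\frac{\Pr(l\in\mathcal S)}{\rho_l}\,(\bar p_l-e_l).\tag{13}$$

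*Proof.* See Appendix C. ∎

Monotonicity of $p_l$ is not needed. A pause only prolongs the use of the current feature, so that feature still passes through all the ages planned for it.

### C. Performance Guarantee

For $m>N$, let $h=N/(m-N)$ and define

$$\kappa_N=\frac{N^N/N!}{\sum_{k=0}^NN^k/k!},\qquad \kappa_{m,N}=\frac{\binom{m-1}{N}h^N}{\sum_{k=0}^N\binom mkh^k}.\tag{14}$$

The first number is Erlang's loss probability, and $\kappa_{m,N}\to\kappa_N$ as $m\to\infty$. The next lemma, a form of the result in [14, Section 5.3], lets all sources lose the same fraction.

**Lemma 3.** *If $m>N$, $\rho_l\in(0,1]$ and $\sum_l\rho_l\le N$, then there are $x_l\in(0,\rho_l)$ with $\Pr(l\in\mathcal S)=(1-\kappa_N)\rho_l$ for all $l$.*

*Proof.* See Appendix D. ∎

We can now state the extension of [1, Theorem 5] to any numbers of sources and channels.

**Theorem 2.** *In the model of Section II, the following hold.*

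*(a) If $m\le N$, then $J_{\rm opt}=J_{\rm rel}=\sum_l\beta_l(0)$.*

*(b) If $m>N$, then for every $\epsilon>0$, Algorithm 1 with the rules of Lemma 1 and the parameters of Lemma 3 is a policy $\psi$ with*

$$G(\psi)\ge(1-\kappa_N)\,G_{\rm rel}-\epsilon\ge(1-\kappa_N)\,G_{\rm opt}-\epsilon.\tag{15}$$

*(c) If $m>N$ and the sources are identical, then for every $\epsilon>0$, Algorithm 1 with a suitable common rule and common parameter satisfies (15) with $\kappa_{m,N}$ in place of $\kappa_N$.*

*Proof.* See Appendix E. ∎

The factor $1-\kappa_N$ is $1/2$ for one channel, $3/5$ for two, about $0.785$ for ten, and about $0.924$ for one hundred. A Poisson variable with mean $N$ has median $N$, so Stirling's bound gives $\kappa_N\le\sqrt{2/(\pi N)}$. Since $J_{\rm rel}\ge\sum_l\beta_l(0)\ge\sum_l\inf_\delta p_l(\delta)$, (15) implies

$$J(\psi)-J_{\rm opt}\le\sqrt{\frac{2}{\pi N}}\sum_{l=1}^m\Big(\sup_\delta p_l(\delta)-\inf_\delta p_l(\delta)\Big)+\epsilon.\tag{16}$$

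For errors in $[0,1]$, the optimality gap per source thus vanishes as $N$ grows. The rate is uniform over the number of sources, their error functions and their delay processes.

### D. Tightness of the Guarantee

**Theorem 3.** *For every $m>N\ge1$ and $\epsilon>0$, there is a system of $m$ identical sources, with $p(\delta)=\mathbf 1\{\delta>d\}$ for some integer $d$ and i.i.d. $T_i=H_i$ of finite mean, such that for any buffer size*

$$G_{\rm rel}\ge m-N-\epsilon,\qquad G_{\rm opt}\le(1-\kappa_{m,N})(m-N)+\epsilon.\tag{17}$$

*Proof.* See Appendix F. ∎

In this system, almost every transmission takes one slot, but a rare one stalls for a very long time. The scheduler cannot transmit often without sometimes having all channels stalled.

Combining Theorems 2 and 3, and letting $m\to\infty$ for the first assertion below, gives the exact worst case.

**Corollary 1.** *Over all systems of Section II with $N$ channels and $G_{\rm rel}>0$,*

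$$\inf\frac{G_{\rm opt}}{G_{\rm rel}}=1-\kappa_N.$$

*Over those with exactly $m>N$ identical sources, the infimum is $1-\kappa_{m,N}$.*

This sharpness is relative to the relaxation. It does not exclude policies that come closer to $G_{\rm opt}$ than Algorithm 1 does.

### E. Comparison with the Whittle Index Policy

Consider one channel and two sources with unit buffers and immediate ACKs. Source 1 has transmission time $1$ and $p_1(\delta)=\mathbf 1\{\delta>2\}$. Source 2 has transmission time $k\ge2$ and $p_2(\delta)=\mathbf 1\{\delta>k\}$.

For $\delta\ge1$, the Gittins indices are $\gamma_1(\delta)=\mathbf 1\{\delta\ge2\}$ and $\gamma_2(\delta)=1$. The formula in [1, Theorem 7] gives the Whittle indices

$$W_1(1)=0,\qquad W_1(\delta)=2\ \ (\delta\ge2),\qquad W_2(\delta)=1/k\ \ (\delta\ge1).$$

The policy of [1, Algorithm 1] therefore alternates between the sources. In each period of $k+1$ slots, source 1 has zero error twice and source 2 once. Its error reduction is $3/(k+1)$, which tends to zero.

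Serving only source 1 gives a reduction of $1$. By Theorem 2, our policy achieves at least $1/2-\epsilon$ for every $k$.

## V. Conclusions

We extended Gittins index scheduling for bounded AoI functions to any numbers of sources and channels, under independent, finite-mean delay processes driven by observed stationary ergodic states. Back-offs and pauses make the single-source rules jointly feasible. Up to an arbitrarily small slack, the resulting loss relative to the Lagrangian relaxation is at most Erlang's loss probability, and no causal policy has a better worst-case constant. The exact constant for a fixed number of non-identical sources remains open in general.

## Appendix

Statements about a delay state $\xi$ are understood almost everywhere under its stationary law.

### A. Proof of Theorem 1

*Step 1: Waiting times.* Fix $\beta<p^\infty$. Put $M=\sup_\delta|p(\delta)-\beta|$ and $\eta=(p^\infty-\beta)/2$. By the definition of $p^\infty$, there is a constant $M'$ such that

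$$\eta k-M'\le R_\beta(k)\le Mk\quad\text{for all }k\ge0.\tag{18}$$

Hence $f(z)=\mathbb E[R_\beta(\delta+z+T_1)\mid\xi_0=\xi]$ is finite and tends to infinity. Let $z^*$ be its smallest minimizer. We have

$$f(z+\tau)-f(z)=\sum_{k=0}^{\tau-1}\big(\mathbb E[p(\delta+z+k+T_1)\mid\xi_0=\xi]-\beta\big).$$

So $\gamma(\delta+z,\xi)\ge\beta$ if and only if $f(z')\ge f(z)$ for all $z'>z$. This holds at $z^*$ and fails at every $z<z^*$. Therefore $z_\beta(\delta,\xi)=z^*$.

By (18) and $f(z^*)\le f(0)$,

$$\eta\, z_\beta(\delta,\xi)\le M'+M\delta+M\,\mathbb E[T_1\mid\xi_0=\xi].$$

Thus $z_\beta(b+H_1,\xi_1)$ is integrable for each $b$. It follows that $\sigma_\beta$ is a stationary rule and that each $Q_\beta(b,\xi_0)$ is integrable.

*Step 2: Parts (b) and (c).* Take any stationary rule. Condition on $(\xi_0,\xi_1,u_1)$ and apply Step 1, then condition on $(\xi_0,u_1)$. This gives $\mathbb E[C_1(\beta)]\ge F(\beta)$, with equality for $\sigma_\beta$. Hence

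$$F(\beta)=\min_{\text{stationary rules}}L(e-\beta).$$

This is a minimum of affine functions with slopes at most $-\mu$. On $(-\infty,p^\infty)$, the function $F$ is therefore finite, concave, continuous and strictly decreasing, and it tends to infinity as $\beta\to-\infty$. In particular, $\beta(\lambda)$ is finite.

If $\beta(\lambda)<p^\infty$, it is the unique root of $F+\lambda\mu$. The rule $\sigma_{\beta(\lambda)}$ then satisfies $L(e-\beta(\lambda))+\lambda\mu=0$, that is, $e+\lambda\rho=\beta(\lambda)$. Its optimality follows from (a).

For (c), take $b_i=0$ and $z_i=k$. Then $\mathbb E[C_1(0)]=R_0(k)+O(1)$ and $L=\mu+k$. Along a suitable sequence $k\to\infty$, we have $e\to p^\infty$ and $\rho\to0$.

*Step 3: Part (a).* Fix $\beta<p^\infty$ with $F(\beta)+\lambda\mu\ge0$, a policy, and a horizon $n$. Let $I\le n$ be the number of submissions of this source before slot $n$. For $i\le I$, let $C_i'$ be (4) with $z_i$ replaced by $\min\{z_i,(n-S_i-H_i)^+\}$. This can alter only the last wait, and it does not alter the AoI before slot $n$.

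Let $H^*=\max_{1\le i\le n+1}H_i$. For every $a>0$, we have $H^*\le a+\sum_{i=1}^{n+1}H_i\mathbf 1\{H_i>a\}$. Hence $\mathbb E[H^*]=o(n)$.

If $I\ge1$, the last modified cycle ends between times $n$ and $n+2H^*$. By (18), any initial stretch without a delivery contributes at least $-M'-M\Delta(0)$ to the sum of $p(\Delta(t))-\beta$. Also, $\sum_{t<n}c(t)\ge\sum_{i\le I}H_i-H^*$. Consequently,

$$\sum_{t<n}\big(p(\Delta(t))+\lambda c(t)-\beta\big)\ge\sum_{i=1}^I(C_i'+\lambda H_i)-M'-M\Delta(0)-(2M+\lambda)H^*.\tag{19}$$

Let $\mathcal F_i$ be generated by $\xi_0,\ldots,\xi_i$, the policy's random seed, and the entire delay chains of the other sources. By causality, $\{i\le I\}\in\mathcal F_{i-1}$. On this event, $S_i$ and $b_i$ are $\mathcal F_{i-1}$-measurable, and $z_i$ is $\mathcal F_i$-measurable. Step 1 and the Markov property give, on the same event,

$$\mathbb E[C_i'+\lambda H_i\mid\mathcal F_{i-1}]\ge\phi(\xi_{i-1}),\qquad \phi(\xi):=\min_bQ_\beta(b,\xi)+\lambda\,\mathbb E[H_1\mid\xi_0=\xi].$$

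The mean of $\phi(\xi_0)$ is $\bar\phi=F(\beta)+\lambda\mu\ge0$. Therefore

$$\mathbb E\sum_{i=1}^I(C_i'+\lambda H_i)\ge\mathbb E\sum_{i=1}^I\phi(\xi_{i-1})\ge-\mathbb E\max_{k\le n}\Big|\sum_{i=1}^k\big(\phi(\xi_{i-1})-\bar\phi\big)\Big|.$$

By Birkhoff's theorem, this maximum divided by $n$ tends to zero almost surely. It is dominated by the uniformly integrable averages $n^{-1}\sum_{i\le n}|\phi(\xi_{i-1})-\bar\phi|$, so it also tends to zero in mean.

Take expectations in (19), divide by $n$, and let $n\to\infty$. Letting $\beta\uparrow\beta(\lambda)$ proves (10). ∎

### B. Proof of Lemma 1

For each $\lambda\ge0$, Theorem 1 gives rules with $e_l+\lambda\rho_l\le\beta_l(\lambda)+\epsilon/(2m)$. Choose the same rule for identical sources. Their total error $E(\lambda)$ and total load $a(\lambda)$ satisfy

$$E(\lambda)+\lambda\big(a(\lambda)-N\big)\le J_{\rm rel}+\epsilon/2.\tag{20}$$

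If $a(0)\le N$, the rules for $\lambda=0$ suffice.

Otherwise, note that $a(\lambda)\to0$ as $\lambda\to\infty$, because $\beta_l(\lambda)\le\bar p_l$ and $e_l\ge\inf p_l$. Bisection yields $\lambda_1<\lambda_2\le\lambda_1+\epsilon/(2m)$ with $a(\lambda_1)>N\ge a(\lambda_2)$. Choose $\alpha\in[0,1]$ with $\alpha a(\lambda_1)+(1-\alpha)a(\lambda_2)=N$. Averaging (20) gives

$$\alpha E(\lambda_1)+(1-\alpha)E(\lambda_2)\le J_{\rm rel}+\frac\epsilon2+(\lambda_2-\lambda_1)\,\alpha\big(a(\lambda_1)-N\big)\le J_{\rm rel}+\epsilon.$$

In each cycle, let source $l$ choose between its two rules with probabilities proportional to $\alpha/L_l(\lambda_1)$ and $(1-\alpha)/L_l(\lambda_2)$. By (5), the resulting load and error are the averages of those of the two rules, with weights $\alpha$ and $1-\alpha$. ∎

### C. Proof of Lemma 2

*Step 1: One source.* Assign the state $(\xi_i,z_i,j)$ to step $j\le H_i+z_i$ of cycle $i$, and the state $(\xi_i,\circ)$ to its back-off steps. These states are used only in the analysis.

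They form a Markov chain. While $j<H_i+z_i$, the counter $j$ increases by one. From $j=H_i+z_i$ or from back-off, the chain moves to $(\xi_i,\circ)$ with probability $\theta$. Otherwise, it draws $\xi_{i+1}$ and $u_{i+1}$ and moves to $(\xi_{i+1},z_{i+1},1)$.

By (12), a cycle has mean length $\mu_l/x_l$. So

$$\nu_l(A)=\frac{x_l}{\mu_l}\,\mathbb E[\text{number of steps of cycle 1 with state in }A]$$

is a probability measure. It is invariant because the first states of cycles 1 and 2 have the same law. It gives mass $x_l$ to the busy states. Its restriction to the back-off states is a positive multiple of the law of $\xi_{l,0}$.

*Step 2: A joint invariant law.* Let $\nu$ be $\nu_1\otimes\cdots\otimes\nu_m$ conditioned on at most $N$ sources being busy. Consider the visit to source $l$, and fix the states of the other sources.

If $N$ of them are busy, the visit changes nothing. Otherwise, the conditional law of source $l$ under $\nu$ is $\nu_l$, and the visit applies a transition that preserves $\nu_l$.

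Each visit thus preserves $\nu$, and so does a whole slot. Under $\nu$, the set of busy sources has the law of $\mathcal S$.

*Step 3: Ergodicity.* Let $(X_t)$ be the joint chain, observed between slots and started from $\nu$. To prove ergodicity, it suffices to show that $\nu(A)\in\{0,1\}$ whenever $\mathbf 1_A(X_t)$ is almost surely constant in $t$.

Let $O$ be the set of states in which all sources are in back-off. Then $\nu(O)>0$. Under $\nu(\cdot\mid O)$, the delay states are independent and have their stationary laws. On $O$, write $\mathbf 1_A$ as a function $f$ of these $m$ delay states.

Start in $O$, fix a source $l$, and condition on its next delay state and private random variable. With positive probability, source $l$ completes one cycle's busy and waiting steps and returns to back-off while all others stay in back-off. Thus $f$ is almost surely unchanged when its $l$-th argument makes one Markov transition.

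By Fubini's theorem and the ergodicity of that delay chain, $f$ does not depend on its $l$-th argument, up to null sets. This holds for every $l$, so $f$ is almost surely constant.

Every state reaches $O$ with positive probability. Indeed, suppose that all back-off coins postpone transmission for sufficiently many slots. Then the current transmissions finish, no source is paused afterward, and all waits expire. Hence $\mathbf 1_A$ is $\nu$-almost surely constant.

By Birkhoff's theorem, the fraction of slots in which source $l$ is busy converges almost surely to $\Pr(l\in\mathcal S)$. Algorithm 1 starts from $\nu(\cdot\mid O)$, which is absolutely continuous with respect to $\nu$. The same limit therefore holds for it.

*Step 4: Error reduction.* Drop the index $l$, and let $I(n)$ count the submissions before slot $n$. The number of busy slots before $n$ lies between $\sum_{i<I(n)}H_i$ and $\sum_{i\le I(n)}H_i$. Step 3 and the ergodic theorem give

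$$I(n)/n\to\Pr(l\in\mathcal S)/\mu.$$

Let $C_i(\bar p)$ be (4), computed with the rule's own wait $z_i$, without back-offs or pauses. This sequence is stationary and ergodic, with mean $L(e-\bar p)$.

Under Algorithm 1, feature $i$ is still delivered at age $b_i+T_i$, and $S_{i+1}\ge S_i+H_i+z_i$. It is therefore used at every age counted in (4). For $i\le I(n)-2$, all these uses occur before slot $n$. Since $\bar p-p\ge0$,

$$\sum_{t<n}\big(\bar p-p(\Delta(t))\big)\ge-\sum_{i=1}^{I(n)-2}C_i(\bar p).$$

After division by $n$, the right side converges to $\Pr(l\in\mathcal S)\,L(\bar p-e)/\mu$. This is (13). ∎

### D. Proof of Lemma 3

We follow the maximum-entropy and Poisson comparison method of [14].

The vector $y=(1-\kappa_N)\rho$ is interior to the polytope $\{v\in[0,1]^m:\sum_lv_l\le N\}$. Its vertices are the indicator vectors of sets of size at most $N$. Hence

$$\Phi(s)=\log\sum_{|S|\le N}\exp\Big(\sum_{l\in S}s_l\Big)-y\cdot s\ \ge\ \max_{|S|\le N}(\mathbf 1_S-y)\cdot s$$

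tends to infinity with $\|s\|$ and has a minimizer $s$. Set $x_l=\exp(s_l)/(1+\exp(s_l))$. The equation $\nabla\Phi(s)=0$ says that $\Pr(l\in\mathcal S)=y_l$. It remains to prove $x_l<\rho_l$.

For $0\le k\le N$, let $r_k=\Pr(|\mathcal S|=k)$, and let $q$ be the probability vector with $q_k\propto N^k/k!$. Then $q_N=\kappa_N$, and

$$\sum_kk\,r_k=\sum_ly_l\le N(1-\kappa_N)=\sum_kk\,q_k.\tag{21}$$

The number $r_k$ is proportional to the $k$-th elementary symmetric polynomial of the numbers $\exp(s_l)$. By Newton's inequalities, $k!\,r_k$ is log-concave in $k$. So is $r_k/q_k$.

Suppose that $r_N>q_N$. By log-concavity, $\{k:r_k>q_k\}=\{j,\ldots,N\}$ for some $j$. Then $\sum_k(k-j+\tfrac12)(r_k-q_k)>0$, contradicting (21). Thus $r_N\le\kappa_N$, and

$$(1-\kappa_N)\rho_l=x_l\Pr(|\mathcal S\setminus\{l\}|<N)>x_l(1-r_N)\ge x_l(1-\kappa_N).$$

The strict inequality holds because $\Pr(l\in\mathcal S,\,|\mathcal S|=N)>0$. ∎

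### E. Proof of Theorem 2

(a) Give each source its own channel. Theorem 1 with $\lambda=0$ and (11) give $J_{\rm opt}\le\sum_l\beta_l(0)\le J_{\rm rel}\le J_{\rm opt}$.

(b) The rules of Lemma 1 satisfy $\sum_l(\bar p_l-e_l)\ge G_{\rm rel}-\epsilon$. Lemmas 2 and 3, together with Fatou's lemma, give $G(\psi)\ge(1-\kappa_N)(G_{\rm rel}-\epsilon)$. This implies (15).

(c) Apply Lemma 1 with $\epsilon/2$. The common load satisfies $\rho\le N/m$. Take $x_l=x<\rho$ for all $l$, and put $w=x/(1-x)$, so that $w<h$. Then

$$\Pr(l\in\mathcal S)=x\Pr(|\mathcal S\setminus\{l\}|<N)=x\left(1-\frac{\binom{m-1}Nw^N}{\sum_{k=0}^N\binom mkw^k}\right).\tag{22}$$

The last fraction increases with $w$, so it is at most $\kappa_{m,N}$. Apply Lemma 2 as in (b), with $x$ sufficiently close to $\rho$. ∎

### F. Proof of Theorem 3

Recall that $h=N/(m-N)$. Fix an integer $d\ge1$ and $s\in(0,1)$ with $\eta:=shd<1$. Let $T_i=H_i=1$ with probability $1-\eta$. Otherwise, let $T_i=H_i=1+Z_i$, where $Z_i$ is geometric on $\{1,2,\ldots\}$ with mean $1/s$. Then $\mu=1+hd$ and $J_{\max}=m$.

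*Step 1: The relaxation.* Use buffer position $0$ and the constant wait $z=\lceil\mu/h\rceil\ge d$. The load of this rule is at most $h/(1+h)=N/m$. Theorem 1(a) gives $\beta(\lambda)\le e+\lambda\rho$, so $J_{\rm rel}\le me$.

Each feature with $T_i=1$ provides $d$ slots of zero error. Hence

$$G_{\rm rel}\ge m(1-e)\ge\frac{m(1-\eta)d}{\mu+z}.\tag{23}$$

If first $s\to0$ and then $d\to\infty$, the right side tends to $m/(1+h)=m-N$.

*Step 2: Balance equations.* Fix any causal policy. Call a transmission *stalled* in slot $t$ if $S_i<t<D_i$. Let $K(t)$ count the stalled transmissions, and let $A(t)$ count the submissions in slot $t$. Then $K(t)+A(t)\le N$.

Given the history and the decisions in slot $t$, each new transmission is stalled in slot $t+1$ with probability $\eta$. Each stalled transmission is delivered in slot $t+1$ with probability $s$. These events are independent.

Below, constants in $O(\cdot)$ depend only on $m,N,d$. Two or more such events occur together with probability $O(s^2)$. Thus, for $0\le k<N$,

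$$\Pr\big(K(t)\le k<K(t+1)\big)=\eta\,\mathbb E[A(t)\mathbf 1\{K(t)=k\}]+O(s^2),$$

$$\Pr\big(K(t+1)\le k<K(t)\big)=s(k+1)\Pr(K(t)=k+1)+O(s^2).$$

Let $r_k$ and $\alpha_k$ be the averages over $t<n$ of $\Pr(K(t)=k)$ and $\mathbb E[A(t)\mathbf 1\{K(t)=k\}]$, respectively. The numbers of upward and downward crossings of a level differ by at most one. Summing over $t$ and dividing by $sn$ gives

$$hd\,\alpha_k=(k+1)r_{k+1}+O(s)+O\big(1/(sn)\big),\qquad0\le k<N.\tag{24}$$

Also, $\alpha_N=0$.

*Step 3: Sources with zero error.* Let $U(t)$ count the sources with $\Delta_l(t)\le d$, and let $\bar U_n$ be the average of $\mathbb E[U(t)]$ over $t<n$. The error reduction of the policy is $\liminf_n\bar U_n$. For $t>d$, each source counted by $U(t)$ made a submission in one of the slots $t-d,\ldots,t-1$.

Except on an event of probability $O(s)$, the set of stalled transmissions is unchanged throughout slots $t-d,\ldots,t$. Suppose that it is unchanged and $K(t)=k$. The $k$ stalled sources made no submission in this window, so

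$$U(t)\le m-k,\qquad U(t)\le\sum_{u=t-d}^{t-1}A(u)\mathbf 1\{K(u)=k\}.$$

The average of $\mathbb E[U(t)\mathbf 1\{K(t)=k\}]$ is therefore at most $\min\{(m-k)r_k,\,d\alpha_k\}+O(s)+O(1/n)$. Put $a_k=h(m-k)$ for $k<N$ and $a_N=0$. By (24),

$$h\,\bar U_n\le\sum_{k=0}^{N-1}\min\{a_kr_k,\ (k+1)r_{k+1}\}+O(s)+O\big(1/(sn)\big).\tag{25}$$

*Step 4: A bound for every probability vector $r$.* Let $q$ be the probability vector on $\{0,\ldots,N\}$ with $q_k\propto\binom mkh^k$, and let $\Lambda=\sum_kkq_k$. The identity (22) at $x=N/m$, summed over $l$, gives $\Lambda=N(1-\kappa_{m,N})$. Moreover, $a_kq_k=(k+1)q_{k+1}$ for $k<N$, so $\sum_ka_kq_k=\Lambda$.

For $0\le k<N$, define $v_k$ by the first identity below. The second then follows:

$$v_k\,a_kq_k=\sum_{j\le k}(\Lambda-j)q_j,\qquad(1-v_k)\,a_kq_k=\sum_{j\le k}(a_j-\Lambda)q_j.$$

Both $\Lambda-j$ and $a_j-\Lambda$ decrease in $j$ and have mean zero under $q$. Both partial sums are thus nonnegative, so $v_k\in[0,1]$.

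Bound the $k$-th minimum in (25) by $v_ka_kr_k+(1-v_k)(k+1)r_{k+1}$. In the resulting sum, the coefficient of $r_k$, multiplied by $q_k$, is

$$\sum_{j\le k}(\Lambda-j)q_j+kq_k-\sum_{j<k}(\Lambda-j)q_j=\Lambda q_k.$$

This includes $k=0$, where the last sum is empty, and $k=N$, where the first sum vanishes. Every coefficient equals $\Lambda$, so the sum in (25) is at most $\Lambda$.

Letting $n\to\infty$ gives, uniformly over policies and buffer sizes,

$$G_{\rm opt}\le\frac\Lambda h+O(s)=(1-\kappa_{m,N})(m-N)+O(s).\tag{26}$$

Choose $d$ large and then $s$ small. Equations (23) and (26) prove (17). ∎
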